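# Speed Limits of LDPC Layered Decoders at Low Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much a message-passing schedule can accelerate the sum-product algorithm (SPA) for low-density parity-check (LDPC) codes at low error rates. We consider static schedules, which update every message once per iteration in a fixed order. After $\ell$ iterations, the high-SNR slope of the error curve on the Gaussian channel is at most a constant times $\Lambda^\ell$. We derive explicit limits on the base $\Lambda$ for column layered, row layered and arbitrary static schedules. They depend only on the maximum variable degree $d\ge3$ and the design rate $R>0$, and hold for every Tanner graph, updating order and saturation level. The same limits apply to the doubly exponential decay of the bit error rate under density evolution. For non-saturating SPA on graphs of large girth, the limits are attained: at every rate for row layering, and at $R=1/2,2/3,3/4,\dots$, with an arbitrarily small rate loss, for the other two classes. For variable-regular codes in this regime, no column order is twice as fast as flooding, while row layering can be more than twice as fast. For $d=3$ and $R=1/2$, the optimal speed-ups of the three classes are $1.21$, $2.08$ and $3.52$. The last is attained by a new nested schedule.

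## I. Introduction

Two things limit an iterative LDPC decoder at low error rates. One is the presence of trapping sets, which can defeat the decoder however long it runs [3], [4]. The other is the iteration budget: even without short cycles, noise on a limited number of bits can overturn a decision made after $\ell$ iterations. For the flooding schedule and variable degree $d\ge3$, this number is of order $(d-1)^\ell$. Accordingly, below threshold, the bit error rate (BER) of long codes decays doubly exponentially in $\ell$ with *base* $d-1$ [5], [6]. Converse bounds of doubly exponential form for parallel decoders appear in [7], [8].

Practical decoders usually replace flooding with a layered schedule. A row layered decoder processes groups of check nodes (CNs) in turn [9], [10], and a column layered, or shuffled, decoder does the same with variable nodes (VNs) [11]. Both are commonly credited with halving the number of iterations [12].

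Farsiabi and Banihashemi [1], [2] modeled trapping sets under both kinds of layering. They found that the error floor depends on the order of the layers, and searched for good orders of specific codes. More recently, exchange rules for ordering constraint nodes were derived in [13]. These works leave open how much *any* order can gain, and whether rows and columns have the same potential. The converse bounds for parallel decoders do not answer this. They rely on a bit seeing only a small neighborhood, whereas one serial iteration can carry information across the entire graph.

In this paper, we address both questions for the part of the error rate that is caused by the iteration budget. A *static* schedule updates every message once per iteration, in an order that depends neither on the iteration nor on the channel output. For $d\ge3$ and $0<R<1$, let $\Lambda_{\rm col}$, $\Lambda_{\rm row}$ and $\Lambda_{\rm all}$ be the largest roots of

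$$\Lambda^{R}(\Lambda-d+2)=d-1,\qquad
\Big(\frac{2\Lambda}{\Lambda+1}\Big)^{d}=\Lambda,\qquad
\Big(\frac{2\Lambda}{\Lambda+1}\Big)^{d-1}=\frac{\Lambda+\Lambda^{1-R}}{1+\Lambda^{1-R}},\tag{1}$$

respectively. Theorem 1 shows that these numbers bound the base of column layered, row layered and arbitrary static schedules, on all graphs with VN degrees at most $d$ and design rate at least $R$. The bound on the high-SNR slope for the additive white Gaussian noise (AWGN) channel needs no assumption on cycles. The bound on the BER for a fixed channel needs an erasure symbol, cycle-free computation trees, or, on the AWGN channel, large girth. Theorem 2 attains all three bounds with non-saturating SPA on graphs of large girth. For $\Lambda_{\rm col}$ and $\Lambda_{\rm all}$, it assumes $R=1-1/h$ for an integer $h\ge2$ and allows an arbitrarily small rate loss.

With base $\Lambda$, a BER of $P\to0$ takes about $\ln\ln(1/P)/\ln\Lambda$ iterations. For variable-regular codes, we thus call $\ln\Lambda/\ln(d-1)$ the *speed-up* over flooding. The results have three consequences.

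- The speed-up of every column layered decoder is below both $\log_23\approx1.585$ and $1/R$. The gain therefore vanishes at high rates, where these decoders are often used [1].
- The best row layered speed-up exceeds $2$ for every $d\ge3$ and every rate.
- At the rates $1-1/h$, neither kind of layering is optimal. A nested schedule is strictly faster with the same number of message updates per iteration.

These statements concern low error rates. They do not concern iteration counts near the threshold, or the trapping-set floor that remains as $\ell\to\infty$.

Our starting point is the minimum weight of a deviation in the computation tree, an idea due to Wiberg [14]; see also [15]. Maximizing over rescaled iterates, as we do in (6), is a standard device in nonlinear Perron–Frobenius theory [16]. The Bhattacharyya argument in Lemma 4 follows [6]. The new ingredients are a conservation law for CNs that holds under every static schedule, the exact solution of the resulting extremal problem at a VN, and the constructions that meet both with equality.

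Section II fixes the notation and states the two theorems. Section III proves the limits, and Section IV constructs the optimal schedules. Section V gives numerical values, including bounds for the base matrices studied in [1]. Section VI concludes.

## II. Preliminaries: SPA, Static Schedules and Main Results

Consider a Tanner graph with $n$ VNs, $m$ CNs and edge set $E$. Its design rate is $1-m/n$. VNs have degree at least one, and CNs have degree at least two. The edges at a VN $v$ and at a CN $c$ form the sets $E(v)$ and $E(c)$. We write $q=d-1$.

The channel is binary-input, memoryless and symmetric (BMS), and we assume that the all-zero codeword is sent. Let $L_v$ be the channel log-likelihood ratio (LLR) of $v$. On the AWGN channel, $L_v=2(1+n_v)/\sigma^2$ with $n_v\sim\mathcal N(0,\sigma^2)$.

Each edge $e=vc$ stores two messages, initially $L_e^{\to}=L_v$ and $L_e^{\leftarrow}=0$. They are updated by the operations

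$$\text{send}(e):\ L_e^{\to}=L_v+\sum_{f\in E(v)\setminus e}L_f^{\leftarrow},\qquad\quad
\text{read}(e):\ L_e^{\leftarrow}=\mathop{\boxplus}_{f\in E(c)\setminus e}L_f^{\to},$$

where $x\boxplus y=2\tanh^{-1}(\tanh\frac x2\tanh\frac y2)$. A saturating decoder clips the result of each operation to $[-K,K]$ for some $K>0$. The derivative of $x\boxplus y$ in $x$ is $\sinh y/(\cosh x+\cosh y)$, whose magnitude is at most $\tanh(|y|/2)$. Hence $\boxplus$ is 1-Lipschitz in each argument, and

$$|x\boxplus y|\le\min\{|x|,\ |y|,\ |xy|/2\}.\tag{2}$$

**Definition 1.** A *static schedule* is a linear order of the $2|E|$ operations. Every iteration executes them once, in this order. The schedule is *column layered* if, at every VN, all reads precede all sends. It is *row layered* if, at every CN, all sends precede all reads.

The two layered classes include the usual decoders with any number of layers in any order, from flooding to fully serial updating.

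After iteration $\ell$, bit $v$ is decided by the sign of $L_v+\sum_{e\in E(v)}L_e^\leftarrow$, with ties broken at random. Let $P_v^{(\ell)}$ be its error probability, and let $P_b^{(\ell)}$ be the average over $v$. For a fixed graph on the AWGN channel, the *slope* is

$$\omega^{(\ell)}=\limsup_{\sigma\to0}\ -2\sigma^2\ln P_b^{(\ell)}.$$

The frame error rate has the same slope. Unrolling the operations behind a message or decision gives its *computation tree*. We call this tree *cycle-free* if no VN occurs in it twice. This is the setting of density evolution (DE).

For $\Lambda>1$, an integer $k\ge1$ and $0\le\theta<1$, define

$$\Phi^{\rm c}_k(\Lambda,\theta)=\frac{k-1}{\Lambda+1}+\frac{\Lambda^\theta}{\Lambda+\Lambda^\theta},\qquad
\Phi^{\rm s}_k(\Lambda,\theta)=\Big(\frac{2\Lambda}{\Lambda+1}\Big)^{k-1}\frac{1+\Lambda^\theta}{\Lambda+\Lambda^\theta}.\tag{3}$$

Both functions increase strictly with $k$ and $\theta$, and tend to zero as $\Lambda\to\infty$. The equations in (1) are equivalent to

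$$\Phi_d^{\rm c}(\Lambda,1-R)=1,\qquad \Phi^{\rm s}_d(\Lambda,0)=1,\qquad\Phi^{\rm s}_d(\Lambda,1-R)=1.\tag{4}$$

Beyond its largest root, each left side in (4) is below one. The Appendix shows that the roots exist and satisfy

$$q<\Lambda_{\rm col}<\min\{q^{\log_23},\,q^{1/R}\},\qquad q^2<\Lambda_{\rm row}<\Lambda_{\rm all}.\tag{5}$$

In both theorems, we fix $d\ge3$, $0<R<1$ and one of the three classes of schedules. The corresponding root is denoted by $\Lambda_*$.

**Theorem 1.** *For every $\Lambda>\Lambda_*$, there are $R'<R$ and $\delta,C>0$, depending only on $d$, $R$, $\Lambda$ and the class, with the following property. Take any Tanner graph with VN degrees at most $d$ and design rate at least $R'$, any schedule in the class, and SPA with or without saturation. Let $\ell\ge1$ and $S=C\Lambda^\ell$.*

*(a) On the AWGN channel, $\omega^{(\ell)}\le S$.*

*(b) If the channel LLR is zero with probability $\epsilon$, then $P_b^{(\ell)}\ge\frac\delta2\epsilon^{S}$.*

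*(c) On a BMS channel with uncoded error probability $p_0$, if the computation trees of the decisions are cycle-free, then $P_b^{(\ell)}\ge\frac\delta2(2p_0)^{S}$.*

*(d) On the AWGN channel, if the girth is at least $2S$, then $P_b^{(\ell)}\ge\delta(\kappa/S)^{S}$, where $\kappa\in(0,1]$ depends only on $\sigma$.*

Parts (a), (b) and (d) do not assume independent messages. They cover serial orders whose computation trees are much deeper than the girth.

A schedule on a base graph induces a schedule of the same class on every lift: each operation is replaced by the operations on all copies of its edge.

**Theorem 2.** *If the class is that of column layered or of all static schedules, assume that $R=1-1/h$ for an integer $h\ge2$. For every $R'<R$, there are a base graph and a schedule in the class with the following properties. The design rate is at least $R'$, all VNs have degree $d$, and all CNs have degree at most $\lceil d/(1-R)\rceil$. For each $\ell\ge1$, non-saturating SPA on every lift of sufficiently large girth (depending on $\ell$) satisfies:*

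*(a) On the AWGN channel, $\omega^{(\ell)}\ge c_0\Lambda_*^\ell$.*

*(b) On every BMS channel for which the message error probabilities in flooding DE of the base graph tend to zero, $P_b^{(\ell)}\le\exp(-c_1\Lambda_*^\ell)$ if $\ell\ge\ell_0$.*

*The positive constants $c_0,c_1,\ell_0$ do not depend on $\ell$ or on the lift. The last two may depend on the channel.*

Lifts of arbitrarily large girth exist for every finite graph, because free groups are residually finite. They need not be quasi-cyclic.

## III. Limits on the Growth of Reliability

### A. Weight Model

Attach weights $x_e$ and $y_e$ to the messages $L_e^\to$ and $L_e^\leftarrow$. Initially $x_e=1$ and $y_e=0$. The weights follow the decoder's schedule, with the rules

$$\text{send}(e):\ x_e=1+\sum_{f\in E(v)\setminus e}y_f,\qquad\quad \text{read}(e):\ y_e=\min_{f\in E(c)\setminus e}x_f .$$

A superscript $(t)$ denotes the value at the end of iteration $t$. The weight of the decision on $v$ is $s_v^{(\ell)}=1+\sum_{e\in E(v)}y_e^{(\ell)}$. We first show that a fixed fraction of these weights are $O(\Lambda^\ell)$, and then convert weights to error probabilities.

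Fix $\Lambda>1$ and $\ell\ge1$, and put

$$u_e=\max_{0\le t\le\ell}\Lambda^{-t}x_e^{(t)}.\tag{6}$$

For edges $e,f$ at the same CN, possibly equal, let $u_{f|e}=u_f$ if send$(f)$ precedes read$(e)$ in the schedule, and $u_{f|e}=u_f/\Lambda$ otherwise. Define

$$b_e=\min_{f\in E(c)\setminus e}u_{f|e}.$$

For distinct edges $e,f$ at the same VN, let $b_{f|e}=b_f$ if read$(f)$ precedes send$(e)$, and $b_{f|e}=b_f/\Lambda$ otherwise.

When read$(e)$ is executed in iteration $t\le\ell$, the stored weight $x_f$ is at most $\Lambda^tu_{f|e}$. Thus $y_e^{(t)}\le\Lambda^tb_e$ for $0\le t\le\ell$. Substituting this in the send rule, and using $x_e^{(0)}=1$, gives

$$u_e\le1+\sum_{f\in E(v)\setminus e}b_{f|e}.\tag{7}$$

It also gives

$$s_v^{(\ell)}\le\Lambda^\ell(1+B_v),\qquad\text{where } B_v=\sum_{e\in E(v)}b_e.\tag{8}$$

### B. A Conservation Law for CNs

A CN can return a message that is stronger than the one it currently holds from the same VN. We measure this by the *lead* of an edge,

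$$\theta_e=\min\Big\{1,\ \max\Big\{0,\ \log_\Lambda\frac{b_e}{u_{e|e}}\Big\}\Big\}.$$

The lead of a VN is $\theta_v=\sum_{e\in E(v)}\theta_e$. Whatever its degree, a CN has only one unit of lead to distribute.

**Lemma 1.** *For every static schedule and every CN $c$, we have $\sum_{e\in E(c)}\theta_e\le1$. If the schedule is row layered, at most one edge of $c$ has a positive lead.*

*Proof.* Repeat the schedule for all iterations $t\in\mathbb Z$. Give the edge $f\in E(c)$ the *level* $t+\log_\Lambda u_f$ from its send in iteration $t$ until its next send. Levels never decrease with time. At read$(e)$ in iteration $t$, the level of $f$ is $t+\log_\Lambda u_{f|e}$.

For $e\in E(c)$ with $\theta_e>0$ and $t\in\mathbb Z$, consider the interval

$$I_{e,t}=\big(\,t+\log_\Lambda u_{e|e},\ \ t+\log_\Lambda u_{e|e}+\theta_e\,\big].$$

If $\tau\in I_{e,t}$, then at read$(e)$ in iteration $t$, the level of $e$ is below $\tau$ and all other levels at $c$ are at least $\tau$.

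These intervals are pairwise disjoint. For a single edge, this follows from $\theta_e\le1$. Suppose that $\tau\in I_{e,t}\cap I_{f,t'}$ with $e\ne f$, and that the read of $e$ is the earlier of the two reads. The level of $f$ is then at least $\tau$ at the earlier read and below $\tau$ at the later one, which is impossible.

The union of the intervals is periodic with period one and has measure $\sum_e\theta_e$ per period. This proves the first claim.

For a row layered schedule, $u_{f|e}=u_f$ for all $e,f\in E(c)$. So $\theta_e>0$ only if $u_e$ is the strict minimum at $c$. ∎

Summing over the CNs, we obtain

$$\sum_v\theta_v\le m.\tag{9}$$

### C. Growth at VNs

The next lemma gives the lead that a VN needs in order to keep growing at the rate $\Lambda$. Its proof shows that a given lead is best spent on a single edge.

**Lemma 2.** *Let $v$ have degree $k$ and lead $\theta_v<1$. Put $\Phi=\Phi_k^{\rm s}(\Lambda,\theta_v)$; for a column layered schedule, one may instead put $\Phi=\Phi_k^{\rm c}(\Lambda,\theta_v)$. If $\Phi<1$, then*

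$$s_v^{(\ell)}\le\frac{\Lambda^{\ell+1}}{1-\Phi}.$$

*Proof.* Write $B=B_v$ and $w_e=\Lambda^{\theta_e}$. Every $\theta_e$ at $v$ is below one, so

$$b_e\le w_eu_{e|e}.\tag{10}$$

By (8), it suffices to prove $1+B\le\Lambda/(1-\Phi)$.

*Column layered schedules.* Here $u_{e|e}=u_e/\Lambda$, and (7) reads $u_e\le1+B-b_e$. Together with (10), this gives

$$b_e\le\frac{w_e}{\Lambda+w_e}\,(1+B).$$

The function $g(\theta)=\Lambda^\theta/(\Lambda+\Lambda^\theta)$ is a logistic curve with its inflection point at $\theta=1$. It is therefore convex on $[0,1]$, and $g(\theta)+g(\theta')\le g(0)+g(\theta+\theta')$ for $\theta,\theta'\ge0$ with $\theta+\theta'\le1$. Repeated use of this inequality gives

$$\sum_{e\in E(v)}g(\theta_e)\le(k-1)g(0)+g(\theta_v)=\Phi.$$

Hence $B\le\Phi(1+B)$, that is, $1+B\le1/(1-\Phi)$.

*Arbitrary static schedules.* Number the edges at $v$ from $1$ to $k$ in the order of their reads, and put

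$$T_j=1+\sum_{f\le j}b_f+\Lambda^{-1}\sum_{f>j}b_f,\qquad 0\le j\le k.$$

We claim that

$$u_{e|e}\le1+\sum_{f<e}b_f+\Lambda^{-1}\sum_{f>e}b_f=T_{e-1}-b_e/\Lambda.\tag{11}$$

If send$(e)$ precedes read$(e)$, it also precedes read$(f)$ for every $f>e$, and (11) follows from (7). Otherwise $u_{e|e}=u_e/\Lambda\le\Lambda^{-1}(1+\sum_{f\ne e}b_f)$, which again implies (11).

By (10) and (11), $b_e\le\frac{\Lambda w_e}{\Lambda+w_e}T_{e-1}$. Therefore

$$T_e=T_{e-1}+(1-\Lambda^{-1})b_e\le\gamma(w_e)T_{e-1},\qquad\text{where }\gamma(w)=\frac{\Lambda(1+w)}{\Lambda+w}.\tag{12}$$

Now let $w,w'\ge1$ have sum $\Sigma$ and product $\Pi\le\Lambda$. Then

$$\gamma(w)\gamma(w')=\Lambda^2\,\frac{1+\Sigma+\Pi}{\Lambda^2+\Lambda\Sigma+\Pi}.$$

The derivative of the right side in $\Sigma$ has the sign of $(\Lambda-1)(\Lambda-\Pi)\ge0$. Since $\Sigma\le1+\Pi$, we get $\gamma(w)\gamma(w')\le\gamma(1)\gamma(ww')$. As $\prod_ew_e=\Lambda^{\theta_v}<\Lambda$, repeated use gives

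$$\prod_{e}\gamma(w_e)\le\gamma(1)^{k-1}\gamma(\Lambda^{\theta_v})=\Lambda\Phi .$$

Finally, $T_k=1+B$ and $T_0=1+B/\Lambda$. So (12) yields $1+B\le\Phi(\Lambda+B)\le\Lambda+\Phi(1+B)$, as required. ∎

We now compare what the VNs need with what the CNs supply. The comparison applies to any degree distribution. Let $\Phi_k$ stand for $\Phi_k^{\rm c}$ in the column layered class and for $\Phi_k^{\rm s}$ in the class of all static schedules. Define the *demand* of a VN of degree $k$ by

$$\vartheta_k=\sup\big(\{0\}\cup\{\theta\in[0,1):\Phi_k(\Lambda,\theta)<1\}\big).$$

**Proposition 1.** *Let $d_v$ be the degree of $v$, and suppose that $\sum_v\vartheta_{d_v}\ge m+2\eta n$ for some $\eta>0$. Then, for every schedule in the class and every $\ell\geq1$, at least $\eta n$ VNs have $s_v^{(\ell)}\le C\Lambda^\ell$. The constant $C$ depends only on $\Lambda$, $\eta$ and the maximum VN degree.*

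*Proof.* Call $v$ *slow* if $\theta_v\le\vartheta_{d_v}-\eta$. A slow VN has $\theta_v<1$ and

$$\Phi_{d_v}(\Lambda,\theta_v)\le\Phi_{d_v}(\Lambda,\vartheta_{d_v}-\eta)<1,$$

so Lemma 2 bounds its weight as claimed. A VN that is not slow has $\theta_v>\vartheta_{d_v}-\eta$, and a slow one has $\theta_v\ge0\ge\vartheta_{d_v}-\eta-1$. If $N$ VNs are slow, (9) gives $m\ge(m+2\eta n)-\eta n-N$. Thus $N\ge\eta n$. ∎

### D. Failure Probability

**Lemma 3.** *Let $s=s_v^{(\ell)}$. For SPA with or without saturation, the following hold.*

*(a) On the AWGN channel, $\limsup_{\sigma\to0}-2\sigma^2\ln P_v^{(\ell)}\le s$.*

*(b) If the channel LLR is zero with probability $\epsilon$, then $P_v^{(\ell)}\ge\epsilon^s/2$.*

*(c) If the computation tree of the decision is cycle-free, then $P_v^{(\ell)}\ge(2p_0)^s/2$.*

*(d) On the AWGN channel, if the girth is at least $2s$, then $P_v^{(\ell)}\ge(\kappa/s)^s$, with $\kappa=\kappa(\sigma)\in(0,1]$.*

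*Proof.* We attach to each message a multiset of VNs whose size is its weight. An initial VN message gets its own VN, and an initial CN message gets the empty multiset. A send combines its own VN with the multisets of its inputs. A read copies the multiset of an input of minimum weight. By (2) and induction, a message with multiset $M$ has magnitude at most $\sum_{z\in M}|L_z|$. Clipping preserves this bound.

Let $M_v$ combine the multisets of the messages entering $v$ after iteration $\ell$. It has size $s-1$, and

$$\sum_{e\in E(v)}|L_e^\leftarrow|\le\sum_{z\in M_v}|L_z|.\tag{13}$$

Let $\mathcal T$ be the set consisting of $v$ and the VNs in $M_v$. Then $|\mathcal T|\le s$.

*Part (b).* With probability at least $\epsilon^s$, all LLRs on $\mathcal T$ vanish. By (13), the decision is then a tie.

*Part (c).* By symmetry, $P_v^{(\ell)}$ is the error probability of a decoder for the root of the tree code. It is thus at least the bit-MAP error probability of that code. A BMS channel with error probability $p_0$ is a degraded version of the erasure channel with erasure probability $2p_0$ [17, Ch. 4]. On that erasure channel, non-saturating SPA is the bit-MAP decoder of the tree code, and part (b) applies.

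*Part (d).* Each element of $M_v$ is the endpoint of a non-backtracking walk from $v$. Every VN visited after the start of this walk contributes an element to $M_v$, so the walk has length at most $2(s-1)$. By the girth assumption, $v\notin M_v$. Consider the event that $L_v\le-1$ and $|L_z|\le1/s$ for all $z\in M_v$. By (13), the decision is then wrong. The Gaussian density of an LLR is bounded below on $[-1,1]$, so this event has probability at least $(\kappa/s)^s$.

*Part (a).* For a small $\zeta>0$, consider the event

$$\mathcal E=\{\,-\zeta\le L_z\le-\zeta/2\text{ for }z\in\mathcal T,\quad L_z\ge1\text{ for }z\notin\mathcal T\,\}.$$

For fixed $\zeta$, we have $-2\sigma^2\ln\Pr(\mathcal E)\to|\mathcal T|$ as $\sigma\to0$. It suffices to find a $\zeta$, independent of $\sigma$, for which $\mathcal E$ forces an error at $v$.

On $\mathcal E$, compare the decoder with a reference run in which the LLRs on $\mathcal T$ are replaced by zero. All messages of the reference run are nonnegative. Call a message *null* if it is zero in that run. Which messages are null depends only on $\mathcal T$. A null VN message comes from a VN in $\mathcal T$ and has only null inputs. A null CN message is either initial or has a null input. By (13), the messages entering $v$ after iteration $\ell$ are null.

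Both operations are monotone on nonnegative inputs. Hence, in the reference run, the non-null messages of the first $\ell$ iterations are at least some $\mu>0$, namely their minimum when all LLRs outside $\mathcal T$ equal one. Also, these finitely many messages, null or not, are $A$-Lipschitz functions of the LLR vector in the maximum norm, for some $A$. Neither $\mu$ nor $A$ depends on $\sigma$. Choose $\zeta$ so that $A\zeta<\mu$ and $d_{\max}A^2\zeta<1$, where $d_{\max}$ is the maximum VN degree. In the actual run, non-null messages are then positive, and null messages have magnitude at most $A\zeta$.

We show by induction over the operations that, in the actual run, null VN messages are negative and null CN messages are at most $A^2\zeta^2/2$. This holds initially.

- A read with exactly one null input has one negative input and otherwise positive inputs. Its result is negative.
- A read with at least two null inputs has magnitude at most $A^2\zeta^2/2$, by (2).
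- Before clipping, a null send is at most $-\zeta/2+d_{\max}A^2\zeta^2/2<0$.

The last estimate also applies to the total LLR of $v$. The decision is therefore wrong. ∎

**Remark 1.** Once a stored message is non-null, it stays non-null. On $\mathcal E$, bit $v$ is thus wrong after every iteration up to $\ell$. Stopping early at a codeword does not improve the bound on the slope.

*Proof of Theorem 1.* Consider first the column layered class or the class of all static schedules. Since $\Lambda>\Lambda_*$, we have $\Phi_d(\Lambda,1-R)<1$. By continuity and monotonicity, $\vartheta_k\ge\vartheta_d>1-R$ for all $k\le d$. Put $3\eta=\vartheta_d-(1-R)$ and $R'=R-\eta$. A graph with design rate at least $R'$ has $m/n\le\vartheta_d-2\eta$, so Proposition 1 applies with $\delta=\eta$.

For the row layered class, take $R'=\delta=R/2$. By Lemma 1, at least $n-m\ge\delta n$ VNs have lead zero. Lemma 2 applies to them, because $\Phi_k^{\rm s}(\Lambda,0)\le\Phi_d^{\rm s}(\Lambda,0)<1$ for $k\le d$.

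In all three cases, at least $\delta n$ VNs have $s_v^{(\ell)}\le C\Lambda^\ell$. Applying Lemma 3 to these VNs proves (a)–(d). ∎

## IV. Optimization of the Schedule

### A. Growth Certificates

Take a base graph with a static schedule. Given positive numbers $u_e,b_e$, define $u_{f|e}$ and $b_{f|e}$ as in Section III-A. We call these numbers a *$\Lambda$-certificate* if every edge $e=vc$ satisfies

$$b_e\le\min_{f\in E(c)\setminus e}u_{f|e},\tag{14}$$

$$u_e\le\sum_{f\in E(v)\setminus e}b_{f|e}.\tag{15}$$

**Lemma 4.** *If all VNs have degree $d\ge3$ and a $\Lambda$-certificate exists, then conclusions (a) and (b) of Theorem 2 hold with $\Lambda$ in place of $\Lambda_*$.*

*Proof.* In any lift, the depth of the computation trees after $\ell$ iterations is bounded in terms of $\ell$ and the base graph. For large girth, the trees are cycle-free, and the message distributions are given by DE.

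Let $Z=\mathbb E[e^{-L/2}]$ be the Bhattacharyya parameter of a message $L$, and let $Z_0$ be that of the channel. We use the following standard facts [6], [17, Ch. 4]. All these parameters are at most one. A send gives $Z_e^\to=Z_0\prod_{f\ne e}Z_f^\leftarrow$, and a read gives $Z_e^\leftarrow\le\sum_{f\ne e}Z_f^\to$. The error probability of bit $v$ is at most $Z_0\prod_{e\in E(v)}Z_e^\leftarrow$.

Let $\Delta$ be the maximum CN degree, and put

$$X_e=-\ln(\Delta^2Z_e^\to),\qquad Y_e=-\ln(\Delta Z_e^\leftarrow).$$

A read gives $Y_e\ge\min_{f\ne e}X_f$. Since $d-1\ge2$, a send gives $X_e\ge\sum_{f\ne e}Y_f$.

Scale the certificate so that its entries are at most one. Suppose that all $X_e$ and $Y_e$ are at least $H>0$ after iteration $\ell_0$. By (14), (15) and induction over the operations, $X_e\ge H\Lambda^tu_e$ and $Y_e\ge H\Lambda^tb_e$ after iteration $\ell_0+t$. Hence

$$P_b^{(\ell)}\le\exp\big(-H\Lambda^{\ell-\ell_0}\min_eb_e\big),\qquad\ell\ge\ell_0.\tag{16}$$

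On the AWGN channel, $Z_0=e^{-1/(2\sigma^2)}$. After one iteration, $Z_e^\to\le Z_0$ and $Z_e^\leftarrow\le\Delta Z_0$. For small $\sigma$, we can thus take $\ell_0=1$ and $H=1/(2\sigma^2)-2\ln\Delta$ in (16). This proves (a).

For (b), note that every message is recomputed in each iteration. The minimum depth to which the computation trees are complete therefore grows by at least one per iteration. So the trees eventually contain the flooding trees of any given depth. Additional observations cannot increase a Bhattacharyya parameter, and the parameters in flooding DE tend to zero. We may thus take $H=1$ for some $\ell_0$. ∎

### B. Row Layered Schedules

The following solution of (12) with equality will be used twice. Number the edges of a VN by $a=0,\dots,q$. Suppose that $w_0,\dots,w_q\ge1$ satisfy $\prod_a\gamma(w_a)=\Lambda$. Put

$$\hat T_0=1,\qquad \hat T_{a+1}=\gamma(w_a)\hat T_a,\qquad\hat b_a=\frac{\Lambda w_a}{\Lambda+w_a}\hat T_a.\tag{17}$$

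Then $\hat T_{a+1}-\hat T_a=(1-\Lambda^{-1})\hat b_a$. Since $\hat T_d=\Lambda$, summing gives $\sum_a\hat b_a=\Lambda$. It follows that $\hat T_a=\sum_{f<a}\hat b_f+\Lambda^{-1}\sum_{f\ge a}\hat b_f$. As $\hat b_a/w_a=\hat T_a-\hat b_a/\Lambda$, we obtain

$$\frac{\hat b_a}{w_a}=\sum_{f<a}\hat b_f+\Lambda^{-1}\sum_{f>a}\hat b_f.\tag{18}$$

Now take the complete base graph with CNs $0,\dots,q$ and $\lceil d/(1-R)\rceil$ VNs. Its design rate is at least $R$. Process the CNs in turn, with all sends followed by all reads at each CN.

Let $\Lambda=\Lambda_{\rm row}$ and $w_a=1$ for all $a$. Then $\prod_a\gamma(w_a)=\Lambda$ by (1). Give every edge of CN $a$ the values $u_e=b_e=\hat b_a$. Condition (14) holds with equality, and (15) is (18). This is a $\Lambda_{\rm row}$-certificate.

### C. A Base Graph That Uses All the Available Lead

Let $R=1-1/h$. Lemmas 1 and 2 suggest that each CN should divide its unit of lead among $h$ VNs, and that each VN should receive its share on a single edge. We build a base graph $G_D$ in which edge $0$ of each VN plays this role.

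Put $p=qh$ and fix an integer $D\ge2$. The VNs are divided into *blocks*, arranged in a forest. There are $h$ blocks of depth one, labeled $1,\dots,h$. A block $\alpha$ of depth $j<D$ has $p$ children $(\alpha,a,i)$, where $1\le a\le q$ and $1\le i\le h$. A block of depth $j$ contains $p^{D+1-j}$ VNs.

The CNs are divided into *groups*.

- For each block $\alpha$ of depth $j$ and each $a\in\{1,\dots,q\}$, there is a group of $p^{D-j}$ CNs. The edges numbered $a$ in block $\alpha$ are attached to this group, $p$ to each CN. We call them the *parent edges* of the group.
- If $j<D$, the *$i$-th child* of this group is the block $(\alpha,a,i)$. Its edges numbered $0$ are attached to the group, one to each CN.
- A root group of $p^D$ CNs has no parent edges. Its children are the $h$ blocks of depth one, attached in the same way.

Each depth contributes $hp^D$ VNs and $p^D$ CNs. With the root group, the design rate is $1-(D+1)/(Dh)$, which exceeds $R'$ for large $D$. All VNs have degree $d$. All CNs have degree $dh$, except for those in the root group (degree $h$) and at depth $D$ (degree $qh$).

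**Remark 2.** Under flooding, DE for $G_D$ distinguishes edges only by the depths of their endpoints. It coincides with DE for a terminated spatially coupled $(d,dh)$ chain [18] in which each VN has $d-1$ edges at its own position and one at the preceding position. The two have the same threshold.

The two schedules below share the following property.

**(P)** In every group, all sends on parent edges come first. Child $1$ then reads and sends on its edges numbered $0$, then child $2$ does so, and so on up to child $h$.

Property (P) does not constrain the reads on parent edges, and operations on other groups may be interleaved.

The two certificates also share their form. Let $w=\Lambda^{1/h}$, and put $w_0=w$ and $w_1=\dots=w_q=1$. We will choose positive numbers $\hat u_a,\hat b_a$, for $0\le a\le q$, with

$$\hat b_0=w\hat u_0/\Lambda.\tag{19}$$

An edge numbered $a$ in block $\alpha$ gets $u_e=\lambda_\alpha\hat u_a$ and $b_e=\lambda_\alpha\hat b_a$. The scale factors $\lambda_\alpha>0$ are chosen in order of increasing depth. For a group, let $\tau$ be the common value of $u_e$ on its parent edges, with $\tau=1$ for the root group. Scale its $i$-th child so that the edges numbered $0$ in that child have

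$$u_e=\tau w^{i-1}.\tag{20}$$

In particular, every edge of the group has $u_e\ge\tau$.

Condition (14) now holds on every edge numbered $0$. Indeed, by (19) and (20), such an edge $e$ of child $i$ has $b_e=\tau w^i/\Lambda\le\tau$. By (P), parent edges and edges of earlier children have $u_{f|e}=u_f\ge\tau$. An edge of a later child $i'>i$ has $u_{f|e}=\tau w^{i'-1}/\Lambda\ge b_e$.

For each schedule, it remains to verify (15) on all edges and (14) on the parent edges.

### D. Column Layered Schedules

Order the blocks by increasing depth, with the children of each group in the order $1,\dots,h$. Within a block, process the VNs one at a time, each performing all its reads and then all its sends. This schedule is column layered and satisfies (P).

Let $\Lambda=\Lambda_{\rm col}$, and put

$$\hat b_a=\frac{w_a}{\Lambda+w_a},\qquad \hat u_a=1-\hat b_a=\frac{\Lambda\hat b_a}{w_a}.$$

Then (19) holds. By (4), $\sum_a\hat b_a=\Phi_d^{\rm c}(\Lambda,1/h)=1$, so (15) holds with equality. A parent edge has $b_e=\tau/\Lambda$. Every other edge $f$ at its CN has $u_{f|e}\ge u_f/\Lambda\ge\tau/\Lambda$, which gives (14). This is a $\Lambda_{\rm col}$-certificate.

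### E. The Nested Schedule

In the fastest schedule, a block waits between a send and the matching read. During this wait, its children use the new messages and return stronger ones. The recursion resembles the order of operations in successive cancellation decoding [19].

**Algorithm 1: The nested schedule.** One iteration runs Update$(1),\dots,$ Update$(h)$. The procedure Update$(\alpha)$ is as follows, with each read or send applied to all VNs of $\alpha$.

1. Read on edge $0$.
2. For $a=1,\dots,q$:
   - send on edge $a$;
   - if $\alpha$ has children, run Update$(\alpha,a,1),\dots,$ Update$(\alpha,a,h)$;
   - read on edge $a$.
3. Send on edge $0$.

Every operation is executed exactly once per iteration, and (P) holds.

Let $\Lambda=\Lambda_{\rm all}$. By (4), $\prod_a\gamma(w_a)=\Lambda\Phi_d^{\rm s}(\Lambda,1/h)=\Lambda$, so we may define $\hat b_a$ by (17). Put $\hat u_0=\Lambda\hat b_0/w$, which is (19), and $\hat u_a=\hat b_a$ for $a\ge1$.

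For $a\ge1$, the send on edge $a$ follows the reads on edges $f<a$ and precedes those on edges $f>a$. So (15) is exactly (18). The send on edge $0$ follows all reads of the VN, and (18) with $a=0$ gives $\hat u_0=\sum_{f>0}\hat b_f$. This is again (15).

A parent edge has $b_e=\tau$, and its read follows all sends at its CN. Hence $u_{f|e}=u_f\ge\tau$, which gives (14). This is a $\Lambda_{\rm all}$-certificate.

*Proof of Theorem 2.* Apply Lemma 4 to the certificates of Sections IV-B, IV-D and IV-E, with $D$ large enough in the last two cases. ∎

## V. Numerical Results

Table I lists the roots of (1). The speed-ups count message updates and ignore parallelism within an iteration.

**Table I.** Optimal bases, with the speed-up over flooding in parentheses.

| $d$ | $R$ | Flooding | $\Lambda_{\rm col}$ | $\Lambda_{\rm row}$ | $\Lambda_{\rm all}$ |
|---|---|---|---|---|---|
| 3 | 1/2 | 2 | 2.315 (1.21) | 4.236 (2.08) | 11.44 (3.52) |
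| 3 | 3/4 | 2 | 2.133 (1.09) | 4.236 (2.08) | 5.95 (2.57) |
| 4 | 1/2 | 3 | 3.585 (1.16) | 11.44 (2.22) | 57.7 (3.69) |
| 4 | 3/4 | 3 | 3.242 (1.07) | 11.44 (2.22) | 19.1 (2.69) |
| 5 | 1/2 | 4 | 4.822 (1.13) | 26.61 (2.37) | 247.9 (3.98) |

**Example 1.** Process the columns of the all-one $d\times d_c$ base matrix from left to right, and let $\Lambda=q^{d_c/(d_c-1)}$. Give the edges of column $j$ the values $u_e=\Lambda^{j/d_c}$ and $b_e=\Lambda^{(j+1)/d_c-1}$. Then $u_e=qb_e$, which is (15). Earlier columns have $u_{f|e}\ge\Lambda^{1/d_c}\ge b_e$, and a later column $j'$ has $u_{f|e}=\Lambda^{j'/d_c-1}\ge b_e$. This is a $\Lambda$-certificate.

For $(3,6)$ codes, it gives the speed-up $1.2$, while Theorem 1 allows at most $1.211$. No choice of $(3,6)$-regular graph, layers and column order can therefore improve the speed-up of this plain decoder by as much as one percent.

**Example 2.** The code $\mathcal C_1$ of [1] has a $7\times10$ base matrix with column weight five. Since $\Phi_5^{\rm c}(5.42,0.7)<1$, the bounds of Theorem 1 hold with $\Lambda=5.42$ for all $10!$ column orders and all lifts of this matrix.

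The WiMAX code $\mathcal C_2$ of [1] has a $6\times24$ base matrix, with five columns of weight two, twelve of weight three and seven of weight six. For column layering and $\Lambda=2.05$, we have $\vartheta_2=1$. Also $\Phi_3^{\rm c}(2.05,1/12)\approx0.997$, so $\vartheta_3>1/12$. The total demand of the base VNs thus exceeds $6$, the number of base CNs. By Proposition 1 and Lemma 3, the bounds (a)–(d) of Theorem 1 hold with $\Lambda=2.05$ for all $24!$ column orders and all lifts.

## VI. Conclusion

In this paper, we bounded the rate at which SPA can build up reliability under a static schedule. Each CN supplies at most one unit of lead, and each VN needs a computable amount of lead to sustain a given rate. This yields explicit limits for column layered, row layered and arbitrary static schedules. The limits on the AWGN slope hold for every Tanner graph of positive design rate. Non-saturating SPA on lifts of large girth attains them, at all rates for row layering and, with an arbitrarily small rate loss, at the rates $1-1/h$ for the other two classes.

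At low error rates, the two kinds of layering are thus not equivalent. For variable-regular codes, the familiar factor of two is out of reach for every column order and is exceeded by the best row layered decoders. The exact optimum for column layered and general static schedules at other rates remains open, as does the optimum for orders that change between iterations.

## Appendix

We prove that the roots in (1) exist and satisfy (5).

The function $\Phi_d^{\rm c}(\Lambda,1-R)=q/(\Lambda+1)+1/(\Lambda^R+1)$ is strictly decreasing, and it equals one exactly when $\Lambda^R(\Lambda+1-q)=q$. The left side of this equation is below $q$ at $\Lambda=q$ and above $q$ at $\Lambda=2q-1$. So there is a unique root, and $q<\Lambda_{\rm col}<2q-1$. Since $\Lambda_{\rm col}+1-q>1$, the equation also gives $\Lambda_{\rm col}^R<q$. The convex function $q^{\log_23}$ agrees with the linear function $2q-1$ at $q=1$ and $q=2$. Hence $2q-1\le q^{\log_23}$ for $q\ge2$.

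Next,

$$\Phi_d^{\rm s}(q^2,0)=\frac1{q^2}\Big(\frac{2q^2}{q^2+1}\Big)^{q+1}.$$

This equals $1.024$ for $q=2$. For $q\ge3$, it is at least $1.8^{q+1}/q^2$. The latter exceeds one at $q=3$, and increases along the integers $q\ge3$ because $1.8>(4/3)^2$. Since $\Phi_d^{\rm s}(\Lambda,0)\to0$ as $\Lambda\to\infty$, the largest root $\Lambda_{\rm row}$ exists and exceeds $q^2$.

Finally, $\Phi_d^{\rm s}(\Lambda_{\rm row},1-R)>\Phi_d^{\rm s}(\Lambda_{\rm row},0)=1$. By the same reasoning, $\Lambda_{\rm all}$ exists and exceeds $\Lambda_{\rm row}$.
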